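# How Little Data Compression Implies Learnability

Claude

*Autonomous unpublished manuscript*

## Abstract

Littlestone and Warmuth showed that a concept class is learnable if its samples can be compressed to small kernels, even when a few labels are reconstructed wrongly. We determine how far this assumption can be weakened. Suppose that for a single sample size $m$ a scheme keeps $k$ points and misses $l$. If $k+l<\lfloor m/2\rfloor$ then the class is learnable, however much additional information the scheme uses. If $k+l\ge\lfloor m/2\rfloor$ then every class has such a scheme. The known counting arguments stop, for $l=0$, at $k\approx0.227m$.

We show why they stop there. Without additional information, a ratio below $0.227$ forces the Vapnik-Chervonenkis dimension to be less than $m$. Between the two thresholds the dimension is finite, but it can be triply exponential in $m/\log^2m$, and its largest value is governed by Shelah's cube lemma. Finally we find the asymptotic trade-off between kept and missed points for every class of many-valued functions. The fraction of the sample that a lossless scheme must keep tends to $0$, $1/2$ or $1$, according as the class is learnable, only list learnable, or neither.

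## 1 INTRODUCTION

Littlestone and Warmuth [LW86] proved that an algorithm which can rebuild the labels of a sample from a few of its points, the *kernel*, is a learning algorithm. They then weakened the assumption in three ways. The kernel may come with additional information, it may grow like $m^a$ for some $a<1$, and some labels may be missed. Most later work asks for the converse, namely how small a kernel every learnable class has. Here we ask where the weakening ends. How much of the sample may a scheme keep, and how much may it get wrong, before its existence says nothing about the class?

We use the following model. A *concept* is a map $\xi:X\to\{0,1\}$, and $C$ is a class of concepts. We take $X$ countable to avoid questions of measurability. An *$m$-sample* is a sequence $((x_1,\xi(x_1)),\dots,(x_m,\xi(x_m)))$ with $\xi\in C$, in which points may repeat. The class is *learnable* if for every $\epsilon>0$ some rule, given a fixed number of independent observations, has expected error at most $\epsilon$ for all $\xi\in C$ and all distributions on $X$.

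A set is *shattered* if $C$ labels it in all possible ways. The Vapnik-Chervonenkis *dimension* $d$ is the supremum of the sizes of the shattered sets. A class is learnable exactly when $d$ is finite [BEHW89], and learning takes $\Omega(d/\epsilon)$ observations when $d\ge2$ [EHKV89].

An *$(m,k,l)$-scheme* for $C$ consists of a finite set $Q$, a compression map $\kappa$ and a reconstruction map $\rho$ such that, for every $m$-sample:

(C1) $\kappa$ returns a pair $(q,K)$, where $q\in Q$ and the kernel $K$ is a subsequence of the sample of length at most $k$.

(C2) $\rho(q,K,x_i)=\xi(x_i)$ for all but at most $l$ of the positions $i$.

We take $\rho$ to be defined on all labeled sequences of length at most $k$. The scheme is *basic* if $|Q|=1$, and *lossless* if $l=0$. Nothing is required of samples of other sizes.

As an example, let $\kappa$ send the majority label together with up to $k$ of the points that carry the other label. Let $\rho$ return the stored label on the kernel and the majority label elsewhere. This is an $(m,k,l)$-scheme for every class as soon as $k+l\ge\lfloor m/2\rfloor$. We call it the *trivial scheme*.

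Our results are these.

(R1) Beating the trivial scheme by one point, at one sample size, implies learnability (Theorem 2.2).

(R2) There is a second threshold, at which the bound of [LW86] becomes vacuous. On crossing it, the largest possible dimension jumps from less than $m$ to at least $2^{2^{2^{\Omega(m/\log^2m)}}}$ (Theorem 4.2).

(R3) For many-valued functions, a scheme that keeps a fraction $0<\alpha\le1/2$ of the sample must miss a fraction $(1-1/L)(1-2\alpha)$ in the limit, and this is attained. Here $L$ is the least list size with which the class is learnable. If there is no such $L$, the fraction is $1-\alpha$ (Theorem 5.3).

Earlier sufficient conditions rest on counting the possible messages. Floyd and Warmuth [FW95] count on a shattered set, and their argument shows that a lossless basic scheme with $k\le m/5$ forces $d<m$. Optimizing it gives $0.227m$. Bounds for schemes that miss points were sharpened in [GHS05]. David, Moran and Yehudayoff [DMY16] showed, for any set of labels, that compression to $o(m)$ points and bits implies learnability and then nearly logarithmic compression. All of these arguments charge for $\log|Q|$, and by (R2) no generalization bound can reach the threshold in (R1).

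Compression by a single point was studied for a different, monotone kind of scheme in [BHMSY19]. For many-valued functions, bounded compression characterizes neither learnability [P24] nor list learnability [HMW24]. By (R3) the compression ratio characterizes both.

Our proofs use Ramsey theory, as do those of [Y81] for tables and [ALMM19] for private learning. Other borrowed ideas are credited where they appear.

**Notation** Logarithms are binary, $H$ is entropy in bits, $[N]=\{1,\dots,N\}$ and $a_+=\max(a,0)$. Sequences are written with bars. A *pair* is a two-element set. A map *separates* a pair if it takes different values on its two elements.

## 2 THE THRESHOLD

In this section we prove (R1). The tool is the cube lemma from Shelah's proof of the Hales-Jewett theorem [S88], which we state as a game.

Each of $n$ players is assigned a pair of elements of $[N]$. Each player sees the pairs of the others, but not its own, and announces a coloring of $[N]$ with $r\ge2$ colors. The players win if the coloring of some player separates that player's own pair. Let $S(n,r)$ be the least $N$ for which no strategy wins on all assignments. Extra players and colors can be ignored, so $S$ is nondecreasing in both arguments.

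**Lemma 2.1** ([S88]): Let $N_i=1+r^{(N_1\cdots N_{i-1})^2}$, so that $N_1=r+1$. Then $S(n,r)\le N_n$.

**Proof:** Fix a strategy on $[N_n]$. We choose the pairs $e_n,\dots,e_1$ in this order, with $e_i\subseteq[N_i]$. When $e_i$ is chosen, at most $(N_1\cdots N_{i-1})^2$ possibilities remain for $e_1,\dots,e_{i-1}$, and each determines a coloring by player $i$. Some two elements of $[N_i]$ are separated by none of these colorings. Let them form $e_i$. □

**Theorem 2.2:** Let $n=\lfloor m/2\rfloor$. If $C$ has an $(m,k,l)$-scheme with $k+l<n$, then $C$ is learnable, and its dimension is at most
$$n\,S\big(n,\,2^{|Q|2^m}\big).$$
If $k+l\ge n$, then every class has an $(m,k,l)$-scheme with $|Q|=2$.

**Proof:** The trivial scheme gives the second statement. For the first, put $r=2^{|Q|2^m}$ and $N=S(n,r)$, and suppose that $nN+1$ points are shattered. Split them into $n$ blocks, each identified with $[N]$, and a spare point $z$. A choice of pairs $e_i=\{a_i<b_i\}$, one from each block, defines the $m$-sample
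$$(a_1,0),(b_1,1),\dots,(a_n,0),(b_n,1),$$
followed by $(z,0)$ if $m$ is odd. Write $K_I$ for its subsequence at the set of positions $I$.

Player $i$ colors a point $x$ of block $i$ with the list of values $\rho(q,K_I,x)$. Here $q$ ranges over $Q$, and $I$ ranges over the sets of at most $k$ positions that contain neither $2i-1$ nor $2i$. This coloring depends only on the pairs of the other players, and it uses at most $r$ colors.

By the definition of $N$, there is an assignment on which no player's pair is separated. Apply $\kappa$ to the corresponding sample. The kernel avoids at least $n-k$ of the pairs. On each of these pairs $\rho$ returns the same value twice, although the labels differ. So at least $n-k>l$ positions are missed, contrary to (C2). □

**Remark:** Littlestone and Warmuth asked how many points may be missed. For kernel size $k$ the exact answer is $\lfloor m/2\rfloor-k-1$. An advantage this small over $m/2$ has no statistical meaning, since the better of a random hypothesis and its complement typically gains about $\sqrt m$. The theorem depends on (C2) holding for *every* sample.

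Such a weak scheme also implies a strong one. Once the dimension $d$ is finite, the class has a lossless scheme of bounded size for all samples [MY16], and $O(d^2\log^2d)$ points suffice [CGJ+26].

## 3 HASHING WITH KERNEL POINTS

The bound in Theorem 2.2 is a tower of exponentials of height $O(m)$. To see how much of it is needed, we shall build schemes for the class of all concepts on a very large finite domain. A random choice of $\rho$ handles domains of doubly exponential size, and beyond that there are too many samples for a union bound. In this section we use a few kernel points to shrink the domain first.

An *$m$-separator* for $X$, of *length* $s\ge1$ and *width* $w\ge1$, is a map
$$\chi:X^s\times X\to\{0,1\}^w$$
with the following property: for every nonempty set $W$ of at most $m$ points there is a $\bar y\in W^s$ such that $\chi(\bar y,\cdot)$ is one-to-one on $W$. Thus $W$ has a perfect hash function whose only description is a list of points of $W$.

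The first lemma is a simple form of an idea of Conlon, Fox, Lee and Sudakov [CFLS15], who used it for two players. One player hashes with a coordinate of an error-correcting code, and the other guards against the few coordinates on which this fails.

**Lemma 3.1:** Let $t\ge4$. To each pair $e$ of strings in $\{0,1\}^{t^2}$ one can assign a map $R_e:\{0,1\}^{t^2}\to\{0,1\}^{2t}$ so that, for any pairs $e$ and $e'$, equal or not, $R_e$ separates $e'$ or $R_{e'}$ separates $e$.

**Proof:** Identify $\{0,1\}^t$ with the field of $2^t$ elements, and read a string $x$ of $t^2$ bits as a polynomial $f_x$ of degree less than $t$. Since $2^t\ge t^2$, we can fix distinct field elements $a_1,\dots,a_{t^2}$. For $e=\{x,x'\}$ let $i(e)$ be the first position in which $x$ and $x'$ differ, and let
$$Z(e)=\{i:f_x(a_i)=f_{x'}(a_i)\}.$$
Then $|Z(e)|<t$. Let $R_e(z)$ consist of $f_z(a_{i(e)})$ followed by the bits of $z$ at the positions in $Z(e)$, padded with zeros.

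If $i(e)\notin Z(e')$, then the first half of $R_e$ separates $e'$. If $i(e)\in Z(e')$, then the second half of $R_{e'}$ separates $e$. □

Two players alone cannot repeat this step, because neither knows the map applied to the other's pair. In a sample we can fix a few pairs, make them public, and repeat.

**Theorem 3.2:** Let $m\ge2$, $u\ge2$ and $J\ge1$ be integers, and put $p=\lceil2\log m\rceil$. The set of strings of $u^{2^J}$ bits has an $m$-separator of length $2pJ$ and width $4p^2u$.

**Proof:** Put $b_j=4p^2u^{2^{J-j}}$ for $0\le j\le J$. For $j<J$ we have $b_j=t^2$ and $b_{j+1}=2pt$, where $t=2pu^{2^{J-j-1}}\ge4$.

Read $\bar y$ as $J$ groups, each listing $p$ pairs of points. We define maps $h_j$ from points to strings of $b_j$ bits. The map $h_0$ pads with zeros. The string $h_{j+1}(x)$ is the concatenation of
$$R_{h_j(e)}(h_j(x))$$
over the $p$ pairs $e$ of group $j+1$. If the two entries listed for $e$ have the same image under $h_j$, we use $2t$ zeros instead. Set $\chi(\bar y,\cdot)=h_J$.

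Let $2\le|W|\le m$. Suppose that the first $j$ groups have been chosen from $W$ so that $h_j$ is one-to-one on $W$. For pairs $e,e'\subseteq W$, say that $e$ *covers* $e'$ if $R_{h_j(e)}\circ h_j$ separates $e'$. By Lemma 3.1 every pair covers itself, and of any two pairs one covers the other. Hence every nonempty family of pairs has a member that covers at least half of the family.

Choose such a member, discard the pairs it covers, and repeat. After $p$ steps fewer than $m^22^{-p}\le1$ pairs remain. Use the chosen pairs as group $j+1$, with repetitions if the process ends early. Then $h_{j+1}$ is one-to-one on $W$. □

Separators and winning strategies are nearly the same thing. In one direction this gives a lower bound for the cube lemma. The bound of [CFLS15] for two players is $\log S(2,r)\ge(\log r)^{5/2-o(1)}$. We have not seen the following bound for many players stated before.

**Corollary 3.3:** There is a $c>0$ such that, for every large $n$ and every $r$ that is large in terms of $n$,
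$$\log S(n,r)\ge(\log r)^{2^{cn/\log n}}.$$

**Proof:** Apply Theorem 3.2 with $m=2n$, $J=\lfloor(n-1)/(2p)\rfloor$ and $u=\lceil\sqrt{\log r}\,\rceil$. The length $s$ is at most $n-1$. Each player colors $x$ with the values $\chi(\bar y,x)$ for all sequences $\bar y$ of $s$ points that the player sees. This takes at most $4p^2u(2n)^s$ bits, which is at most $\log r$ for large $r$.

Some $\bar y$ makes $\chi(\bar y,\cdot)$ one-to-one on the union of the $n$ pairs. The entries of $\bar y$ can be found in the pairs of $n-1$ players. The remaining player sees them all, and so separates its own pair. Therefore $\log S(n,r)>u^{2^J}\ge(\log r)^{2^{J-1}}$. □

The other direction is as follows.

**Lemma 3.4:** Let $m,n\ge2$ and $N<S(n,r)$, and put $T=\lceil2n\ln m\rceil$. Then $[N]$ has an $m$-separator of length $2(n-1)T$ and width $nT\lceil\log r\rceil$.

**Proof:** Fix a strategy that always wins on $[N]$. Read $\bar y$ as $T$ lists of $n-1$ pairs. Let $\chi(\bar y,x)$ record the color that each player would give to $x$ on seeing each list. On ill-formed lists use a fixed color.

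Let $E$ be a nonempty family of pairs from $W$, and assign the players independent uniform members of $E$. Some player separates its own pair with probability at least $1/n$. Hence some list of $n-1$ members of $E$ yields a coloring that separates at least $|E|/n$ members of $E$.

Apply this $T$ times, each time to the pairs of $W$ not yet separated. At most $\binom m2e^{-T/n}<1$ pairs remain. □

## 4 DEPENDENCE OF THE DIMENSION ON THE COMPRESSION RATIO

We now consider basic schemes with $k=\lfloor\alpha m\rfloor$ and $l=\lfloor\lambda m\rfloor$, where $\alpha>0$ and $\lambda\ge0$ are fixed and $\alpha+\lambda<1/2$. Put
$$\theta=H(\alpha,\lambda,1-\alpha-\lambda)+\alpha-1 .$$
Up to polynomial factors, $2^{\theta m}$ equals $\binom mk\binom{m-k}l2^{-(m-k)}$. This is the union bound over kernels for a hypothesis of error $1/2$. For $l=0$ it is the bound $\binom mk(1-\epsilon)^{m-k}$ of [LW86] at $\epsilon=1/2$.

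For $\lambda=0$, the sign of $\theta$ changes at $\alpha=0.2270\ldots$. On the line $\alpha+\lambda=1/2$ the same formula gives $\theta\ge\alpha>0$. So a region with $\theta>0$ lies along that whole line, below the threshold of Theorem 2.2.

**Lemma 4.1:** Suppose that $\theta>0$ and that $m$ is large in terms of $\alpha$ and $\lambda$. If $X$ has an $m$-separator of length $s$ and width $w$ with
$$s\log m+\log w\le\theta\alpha m/11,$$
then the class of all concepts on $X$ has a basic $(m,k,l)$-scheme.

**Proof:** For a labeled sequence $K$ with points $z_1,\dots,z_h$ and for a point $x$, let $\tau(K,x)$ be the array of values
$$\chi((z_{i_1},\dots,z_{i_s}),x),\qquad(i_1,\dots,i_s)\in[h]^s .$$
Let the *table* $T(K)$ consist of the labels of $K$ and the arrays $\tau(K,z_1),\dots,\tau(K,z_h)$. On a point of $K$, let $\rho$ return the stored label. On any other point let
$$\rho(K,x)=\phi(T(K),\tau(K,x)),$$
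where $\phi$ is a function whose values are independent fair bits. We show that with positive probability every sample has a suitable kernel.

Fix an $m$-sample. Let $V$ be its subsequence of first occurrences, with points $x_1,\dots,x_n$. If $n\le\alpha m$, we keep all of $V$. Otherwise we look for a kernel $V_I$ with $I\subseteq[n]$ and $|I|=h=\lfloor\alpha n\rfloor$. Note that $s=O(m/\log m)$, so $s\le h$ for large $m$.

Choose $\bar y$ from the points of $V$ so that $\chi(\bar y,\cdot)$ is one-to-one on them. Let $A\subseteq[n]$ be a set of $s$ positions that includes those of $\bar y$. Put $j=\lfloor l(n-s)/m\rfloor$, and consider all couples $(I,M)$ of disjoint subsets of $[n]$ with
$$A\subseteq I,\qquad|I|=h,\qquad|M|=j .$$
The set $M$ will be the set of missed points. The number of couples is
$$\binom{n-s}{h-s}\binom{n-h}j\ \ge\ m^{-s}\binom nh\binom{n-h}j .$$

We discard couples in two steps. First, the points of $M$ occupy on average at most $jm/(n-s)\le l$ positions of the original sample. By Markov's inequality they occupy at most $l$ positions for at least a fraction $1/(l+1)\ge1/m$ of the couples, and we retain only these. Second, there are at most $m^s$ possibilities for the ranks of the elements of $A$ within $I$. We retain only the couples with the most frequent possibility.

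For all retained $I$, one and the same entry of $\tau(V_I,x)$ equals $\chi(\bar y,x)$. This value identifies $x$ among the points of $V$. Therefore $T(V_I)$ determines $I$, and $\tau(V_I,x_i)$ determines $i$. It follows that the values $\rho(V_I,x_i)$, for retained $I$ and $i\notin I$, are independent fair bits.

For a retained couple $(I,M)$, the kernel $V_I$ misses exactly the points of $M$ with probability $2^{h-n}$. For fixed $I$ these events are disjoint, and different sets $I$ use independent bits. Hence the probability that no kernel $V_I$ satisfies (C2) is at most $e^{-\mu}$, where
$$\mu=m^{-2s-1}\binom nh\binom{n-h}j2^{h-n}.$$
As $m$ grows, $h/n\to\alpha$ and $j/n\to\lambda$ uniformly in $\alpha m<n\le m$. By Stirling's formula, $\mu\ge m^{-2s-1}2^{\theta\alpha m/2}$ for large $m$.

It remains to take a union bound. Every $T(V_I)$ and every $\tau(V_I,x_i)$ can be read off from $T(V)$. So the existence of a suitable kernel $V_I$ depends on the sample only through $T(V)$ and the multiplicities of the points. Whatever the size of $X$, these data take at most
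$$2^m\cdot2^m\cdot2^{wm^{s+1}}\le\exp(3wm^{s+1})$$
values. The total probability of failure is therefore less than one provided that $3wm^{3s+2}<2^{\theta\alpha m/2}$. This holds for large $m$, since $wm^{3s+2}\le(wm^s)^5\le2^{5\theta\alpha m/11}$. □

Let $\Delta(m)$ be the largest dimension of a class with a basic $(m,\lfloor\alpha m\rfloor,\lfloor\lambda m\rfloor)$-scheme.

**Theorem 4.2:** If $\theta<0$, then $\Delta(m)<m$ for all large $m$. If $\theta>0$, then there is a $c>0$ such that for all large $m$
$$\Delta(m)\ \ge\ 2^{2^{2^{cm/\log^2m}}}$$
and
$$S\Big(\Big\lfloor\frac{c\sqrt m}{\log m}\Big\rfloor,\ 2^{2^{\lfloor cm\rfloor}}\Big)-1\ \le\ \Delta(m)\ \le\ m\,S\big(m,\,2^{2^m}\big).$$

**Proof:** The first statement is the count of [FW95]. Suppose that $m$ points are shattered, and present them in a fixed order. A labeling is determined by the positions of its kernel, the labels there, and the missed positions outside the kernel. Thus
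$$2^m\le\sum_{i\le\alpha m}\ \sum_{j\le\lambda m}2^i\binom mi\binom{m-i}j\le(m+1)^2\,2^{(\theta+1)m}.$$
The last step uses the fact that $\theta$ increases in each of $\alpha$ and $\lambda$ while $\alpha+\lambda<1/2$. For $\theta<0$ and large $m$ this is a contradiction.

Now let $\theta>0$. Apply Theorem 3.2 with $u=2$ and $J=\lceil cm/\log^2m\rceil$. It gives a separator for a domain of $2^{2^{2^J}}$ points, with $s\log m+\log w=(4c+o(1))m$. For small $c$, Lemma 4.1 applies. The class of all concepts on this domain shatters it, which proves the triply exponential bound.

Next apply Lemma 3.4 with $n=\lfloor c\sqrt m/\log m\rfloor$, $r=2^{2^{\lfloor cm\rfloor}}$ and $N=S(n,r)-1$. Now $s\log m+\log w\le(4c^2+c+o(1))m$, so Lemma 4.1 applies again for small $c$. The upper bound follows from Theorem 2.2 and the monotonicity of $S$. □

For example, a lossless basic scheme that keeps a fifth of every $m$-sample guarantees dimension less than $m$. One that keeps a quarter still guarantees learnability, but every learning algorithm may need a number of observations triply exponential in $m/\log^2m$.

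Assuming schemes for all larger sample sizes does not help. The same class has a basic scheme at each larger size, and these can be joined by sending the sample size as additional information.

## 5 RELAXING THE RESTRICTION TO TWO VALUES

We now let concepts take values in any countable set $Y$. The definition of a scheme is unchanged. A single label may now carry an unbounded amount of information, so the proof of Theorem 2.2 does not apply as it stands.

The class $C$ is *$L$-list learnable* if it is learnable by a rule whose hypothesis $\mu$ assigns to each point a list of at most $L$ labels, where an error means $\xi(x)\notin\mu(x)$ [BCDMY22, CP23]. Let $L(C)$ be the least such $L$, or $\infty$ if there is none. Thus $L(C)=1$ means that $C$ is learnable.

An *$L$-cube* of dimension $d$ consists of $d$ points $x$, each with a set $Y_x$ of $L$ labels, such that $C$ realizes every choice of one label from each $Y_x$. The first lemma is implicit in [BCDMY22, CP23]. It uses the one-inclusion method of [HLW94].

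**Lemma 5.1:** If $L(C)=L$ and $2\le L<\infty$, then $C$ has $L$-cubes of every dimension.

**Proof:** A *line* of a set $G\subseteq[L]^n$ is a set of $L$ members of $G$ that differ in one coordinate only. We claim that if $G$ has no $L$-cube of dimension greater than $d$, then it has at most $d|G|$ lines.

Use induction on $n$, the case $n=0$ being clear. Let $G_j\subseteq[L]^{n-1}$ consist of the vectors with at least $j$ extensions in $G$, so that $\sum_j|G_j|=|G|$. No $G_j$ has a cube of dimension greater than $d$, and $G_L$ has none of dimension $d$. In particular $G_L$ is empty if $d=0$. There are $|G_L|$ lines in the last direction. If $j$ other lines of $G$ have the same projection, then that projection is a line of each of $G_1,\dots,G_j$. So the number of lines is at most
$$|G_L|+(d-1)|G_L|+d\sum_{j<L}|G_j|=d|G|.$$
The claim applies to every subset of $G$ as well. By Hall's theorem, each line can therefore be *charged* to one of its members so that no member is charged more than $d$ times.

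Suppose now that the $L$-cubes of $C$ have dimension at most $d$. Use a first sample to obtain a list hypothesis $\mu$ with expected error at most $\epsilon$. We have $|Y|\ge L$, so we may pad every list to exactly $L$ labels. Then draw $n$ further observations. If the test point $x$ is among them, return its label.

Otherwise let $W$ consist of $x$ and those of the $n$ points whose labels lie in their lists. Let $G$ be the set of restrictions of concepts that lie in $\prod_{z\in W}\mu(z)$, with a charging that depends only on $\mu$ and $W$. Consider the members of $G$ that agree with the observations on $W\setminus\{x\}$. If there are fewer than $L$, return their values at $x$. If there are $L$, they form a line, and we return the values of all but the charged member.

The returned list has at most $L-1$ labels. Fix $\mu$ and the $n+1$ points, and let the test point be a random one of them. Whenever its label lies in its list, the set $W$ is the same. In that case an error requires that $x$ occur only once and that a line in direction $x$ be charged to $\xi|_W$. This happens for at most $d$ of the $n+1$ choices.

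The expected error is therefore at most $\epsilon+d/(n+1)$. So $C$ is $(L-1)$-list learnable, a contradiction. □

The second lemma uses the passage from weak learning to list learning in [BDMM23].

**Lemma 5.2:** If $C$ has an $(m,k,l)$-scheme with $k+l<m$, then $L(C)<\infty$.

**Proof:** Put $\gamma=1/(m2^m|Q|)$. Fix $\xi\in C$ and any distribution, and draw an $m$-sample. Some position outside the kernel is predicted correctly. There are at most $1/\gamma$ choices for that position, the positions of the kernel, and $q$. One of these choices gives a correct prediction with probability at least $\gamma$. Fixing the kernel points, we obtain a hypothesis $\rho(q,K,\cdot)$ that is correct with probability at least $\gamma$, where $K$ comes from the support of the distribution.

Now take a sample of size $n$, and apply this to all distributions on its points. By the minimax theorem there is a distribution on hypotheses $\rho(q,K,\cdot)$, with $K$ taken from the sample, under which every sample point is labeled correctly with probability at least $\gamma$.

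Draw $T=\lceil(8/\gamma)\ln(2n)\rceil$ such hypotheses. By the Chernoff bound, a given point receives fewer than $\gamma T/2$ correct votes with probability at most $1/(2n)$. So for some draw this happens at no sample point. Let $\mu(x)$ be the set of labels that receive at least $\gamma T/2$ votes at $x$. Then $|\mu(x)|\le2/\gamma$, and $\mu$ makes no error on the sample.

In terms of sample positions and elements of $Q$, there are at most $(|Q|(n+1)^k)^T$ descriptions of $\mu$. Each uses at most $kT$ positions and is independent of the others. As in [LW86], the error exceeds $\epsilon$ with probability at most
$$(|Q|(n+1)^k)^T(1-\epsilon)^{n-kT},$$
which tends to zero as $n$ grows. □

For $0\le k\le m$, let $l_C(m,k)$ be the least $l$ for which $C$ has an $(m,k,l)$-scheme. Let $k_C(m)$ be the least $k$ for which it has a lossless one. The finite set $Q$ may depend on $m$.

**Theorem 5.3:** If $L(C)=\infty$, then $l_C(m,k)=m-k$ for all $k\le m$. If $L(C)=L<\infty$, then
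$$l_C(m,k)\ge\Big(1-\frac1L\Big)(m-2k-1)$$
for all $k\le m$, and for every fixed $0<\alpha\le1$
$$\lim_{m\to\infty}\frac{l_C(m,\lfloor\alpha m\rfloor)}m=\Big(1-\frac1L\Big)(1-2\alpha)_+ .$$
Moreover $k_C(m)$ is $o(m)$ if $L(C)=1$, it is $m/2+o(m)$ if $1<L(C)<\infty$, and it is $m$ if $L(C)=\infty$.

**Proof:** Keeping any $k$ points misses at most $m-k$. With Lemma 5.2 this settles the case $L(C)=\infty$. Assume from now on that $L<\infty$.

For the lower bound we may assume $L\ge2$ and $k<m$. Fix a scheme. By Lemma 5.1 we can take an $L$-cube on a set $W$ as large as we like. Order $W$, and number each $Y_x$ from $1$ to $L$.

For each $j\le k$ we color the $(j+1)$-subsets of $W$. Given such a subset, choose $q\in Q$, a rank within the subset, and a label number for each of the other $j$ ranks. Let $x$ be the point of the chosen rank, and let $K$ be the other points in increasing order with the chosen labels. Record the number of $\rho(q,K,x)$ in $Y_x$, or $0$ if it is not in $Y_x$. The color of the subset is the list of these records over all choices.

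The number of colors does not depend on $|W|$. By Ramsey's theorem [R30], if $W$ is large enough then it has an $m$-subset on which each of these $k+1$ colorings is constant. Present this subset in increasing order, with label numbers $1,2,\dots,L,1,2,\dots$.

Suppose that the kernel has $j\le k$ points. It divides the other points into $j+1$ runs, some perhaps empty. Within a run, all values of $\rho$ have the same number. So in a run of length $g$, at most $(g+L-1)/L$ values are correct, and at least $(1-1/L)(g-1)$ are wrong. Summing over the runs gives at least $(1-1/L)(m-2j-1)$ misses, as required.

For the upper bound, fix $\epsilon>0$. Let $n_\epsilon$ observations suffice for $L$-list learning with expected error $\epsilon$. Given an $m$-sample, apply the learner to the uniform distribution on its positions. Some sequence of $n_\epsilon$ sample points then yields lists $\mu(x)$ that fail on at most $\epsilon m$ positions. Put these points in the kernel.

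Let $k\ge n_\epsilon$ and $h=\min(k-n_\epsilon,\lfloor m/2\rfloor)$. Fix linear orders on $X$ and $Y$, and sort the sample as $z_1\le\dots\le z_m$. Add the *dividers* $z_2,z_4,\dots,z_{2h}$ to the kernel. They cut the rest of $X$ into $h+1$ intervals. Each interval except the last contains at most one position of the sample.

The additional information identifies the input of the learner and the dividers. It also gives one index in $[L]$ for each interval, chosen to be correct on as many positions as possible. On kernel points $\rho$ returns the stored label. On any other point $x$ it returns the entry of $\mu(x)$ with the index given for the interval of $x$.

Apart from the failures of $\mu$, misses occur only in the last interval, where the best index is correct on at least a fraction $1/L$ of the remaining positions. Hence
$$l_C(m,k)\le\epsilon m+\Big(1-\frac1L\Big)(m-2h)\le\Big(1-\frac1L\Big)(m-2k)_++\epsilon m+2n_\epsilon+1 .$$
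This gives the limit.

For a lossless scheme, take $h=\lfloor m/2\rfloor$, so that the last interval also holds at most one position, and add the failures of $\mu$ to the kernel. Then $k_C(m)\le m/2+\epsilon m+n_\epsilon$. If $L=1$ the dividers are unnecessary, and $k_C(m)\le\epsilon m+n_\epsilon$. If $L\ge2$, the lower bound gives $k_C(m)\ge(m-1)/2$. □

In particular the threshold of Theorem 2.2 holds for every set of labels. If $C$ is not learnable, then every $(m,k,l)$-scheme has $k+l\ge(m-1)/2$, and so $k+l\ge\lfloor m/2\rfloor$.

Lossless compression thus improves itself in two steps. A class that can drop one point from every sample of some size can drop nearly half of every large sample. A class that can drop more than $\lceil m/2\rceil$ points at some size $m$ can drop nearly all of every large sample.

## 6 DISCUSSION AND OPEN PROBLEMS

Littlestone and Warmuth compared compression to points with compression to bits, and noted that points can make a bound independent of the precision of the data. Section 3 shows that points have an advantage even for the class of all concepts on $b$-bit strings. With an empty kernel, a lossless scheme for $m\ge2$ needs $|Q|\ge b$, because its hypotheses must separate all pairs of strings. With $O(\log m\log\log b)$ kernel points, a set $Q$ depending only on $m$ suffices. We keep the points of $\bar y$ from Theorem 3.2 with $u=2$, and send their arrangement and the hash values of the positive points. If $\bar y$ is longer than the sample, we keep the sample instead. By Theorem 2.2, the dependence on $b$ cannot be removed altogether until the kernel size reaches $\lfloor m/2\rfloor$.

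We have located both thresholds, but we have not determined the growth of $\Delta(m)$ between them. Our lower bound is triply exponential and our upper bound is a tower of height $O(m)$. By Theorem 4.2, $\Delta(m)$ is bounded by a tower of fixed height if and only if $S(n,n)$ is. To our knowledge the latter question is open.

Theorem 5.3 allows additional information, and for finite $L$ its schemes need only $O(m\log L)$ bits of it when $L\ge2$. What is the best ratio of a lossless *basic* scheme for the class of all $L$-valued functions on an infinite domain? For $L=2$ it is $1/2$, because the parity of the kernel length can carry the one bit that the trivial scheme needs. For $L\ge3$ we do not know the answer.
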